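# Optimality and Uniqueness of In-Context Temporal Difference Learning with Chain of Thought

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear Transformer with Chain of Thought (CoT) can run batch temporal difference (TD) learning on its context, and the parameters that do so are known to be one minimizer of a pretraining loss. We prove a converse. Consider pretraining tasks with random features and rewards on a Markov chain that satisfies an explicit rank condition. For every linear Transformer, of any depth, width and CoT length, the pretraining loss equals the loss of batch TD plus the squared distance from its output to batch TD, up to a lower-order term. The result is non-asymptotic, with polynomial constants. It determines the statistical floor of the whole architecture, including the leading constant, and shows that every near-minimizer computes batch TD. This remains true under Monte Carlo pretraining on realizable tasks. It also remains true when all tasks share one known transition matrix, although an unrestricted learner can then have exponentially small error. Finally, optimal pretraining on a single long cycle forces the Transformer to compute batch TD on chains it has never seen.

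## 1 Introduction

In in-context reinforcement learning (ICRL; Laskin et al., 2023; Moeini et al., 2025), a pretrained network adapts to a new task by reading its interaction history while its parameters stay fixed. Such networks often behave like general-purpose RL algorithms. This is puzzling, because pretraining rewards performance on the pretraining tasks only. One would expect it to produce a predictor specialized to those tasks.

The best understood case is policy evaluation with linear Transformers. Wang et al. (2025a) observe that pretraining produces TD learning (Sutton, 1988) in the forward pass, and Wang et al. (2025b) show that the TD parameters minimize a pretraining loss. Xie et al. (2026a) bring CoT into this picture. In their construction each generated token is one batch TD update. The error falls to a floor of order $\tilde O(1/n)$ for context length $n$, and the parameters drive an empirical pretraining loss to zero within a block-sparse class.

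These results show that TD is one good solution. They do not say whether a deeper network, a different CoT, or knowledge of the pretraining tasks could lower the floor. If it could, pretraining would have a reason to prefer another algorithm, and the emergence of TD would be an artifact of small models.

We rule this out, and make three contributions.

First, we show that a linear Transformer cannot detect the sampling error in its own context. It sees the context only through second moments, and a fluctuation of the trajectory changes those moments in the same way as a slightly different draw of the features and rewards.

Second, we deduce that every linear Transformer with CoT satisfies
$$
\text{pretraining loss}\;=\;\frac{\mathfrak F}{n}+(\text{distance to batch TD})^2+\text{lower-order terms},
$$
where $\mathfrak F$ is the asymptotic variance of batch TD. The one-layer construction of Xie et al. (2026a) is therefore optimal to leading order in the entire architecture, and its output is the only optimal one. We also characterize the equilibria of semi-gradient TD pretraining.

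Third, we show that the learned algorithm transfers. A Transformer that is optimal on one sufficiently long cycle must compute batch TD on other chains, with other topologies and other numbers of states.

## 2 Background

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|x\|_M^2\doteq x^\top Mx$. The $j$-th largest singular value of $M$ is $\sigma_j(M)$, and $\sigma_{\min}(M)\doteq\min_{\|\nu\|=1}\|M\nu\|$. The pseudoinverse is $M^+$.

### 2.1 Policy Evaluation and Batch TD

A fixed policy induces an irreducible aperiodic chain $P_\pi$ on a finite set $\mathcal S$, with stationary distribution $d_\pi$. The discount factor is $\gamma\in[0,1)$. The context is a trajectory $S_0,R_1,\dots,S_n$ from an arbitrary initial distribution $p_0$, observed through features $x_t\doteq x(S_t)\in\mathbb R^d$.

We write $(S,R,S')$ for a stationary transition and $x,x'$ for its features. For a given task, let
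$$
C\doteq\mathbb E[xx^\top],\quad A\doteq\mathbb E[x(x-\gamma x')^\top],\quad b\doteq\mathbb E[Rx],\quad w_*\doteq A^{-1}b .
$$
The corresponding averages over the context are $\widehat C,\widehat A,\widehat b$. Batch TD is the recursion
$$
w_{k+1}=w_k+\alpha(\widehat b-\widehat Aw_k),\qquad w_0=0. \tag{1}
$$
Let $\Sigma$ be the asymptotic covariance of $\sqrt n(\widehat b-\widehat Aw_*)$.

### 2.2 Linear Transformers with CoT

The prompt consists of $n$ context columns, each a fixed linear image of $z_t\doteq(x_t,x_{t+1},R_{t+1})$, followed by fixed initial tokens. A layer acts by
$$
Z\mapsto Z+\frac1n\sum_iP_iZ(Z^\top Q_iZ).
$$
One CoT step applies all layers, passes the last column through an arbitrary measurable decoder, and appends the result to the prompt. The output $\widehat w\in\mathbb R^d$ is any measurable function of the generated tokens. The decoder and the output may use an independent random seed.

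We call any such estimator a *linear Transformer*. Its depth, width, number of heads, parameters and CoT length are unrestricted. They may depend on $n$, on $P_\pi$ and on the pretraining distribution. By Theorem 1 of Xie et al. (2026a), one layer with one head generates the iterates (1).

### 2.3 Pretraining Tasks

Fix $P_\pi$ and a latent representation $\phi:\mathcal S\to\mathbb R^p$ with $\mathbb E[\phi(S)\phi(S)^\top]=I$. A task is a parameter vector $\omega$, which contains a matrix $W\in\mathbb R^{d\times p}$. Its features are $x(s)\doteq W\phi(s)$. We treat two reward models.

- **(F) Free rewards.** Here $\omega=(W,u)$ and $R_{t+1}=u^\top\phi(S_t)$.
- **(R) Realizable rewards.** Here $\omega=(W,u,w_*)$ and
$$R_{t+1}=(x_t-\gamma x_{t+1})^\top w_*+u^\top\chi(S_t,S_{t+1}).$$
The map $\chi$ is fixed, with $\mathbb E[\chi(S,S')\mid S]=0$ and $\mathbb E[\chi\chi^\top]=I$. The value function is exactly $x^\top w_*$.

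The task $\omega$ is uniform on an axis-parallel box and independent of the state path. The box may be a small neighborhood of any given task. We call such a distribution a *family*.

The *standard family* of a chain is model (F) with $\phi(s)=e_s/\sqrt{d_\pi(s)}$, where all feature entries and rewards are independent and uniform on $(-1,1)$. This is how Xie et al. (2026a) draw features and rewards in their experiments.

Let $T\doteq\mathbb E[\phi(S)\phi(S')^\top]$ and, in model (R), $\Xi\doteq\mathbb E[\phi(S')\chi(S,S')^\top]$.

**Assumption 1.** There is a number $B$ such that, for every unit vector $(a_0,a_1,a_2)\in\mathbb R^3$,
$$
\sigma_{4d+12}(a_0I+a_1T+a_2T^\top)\ge 1/B .
$$
In model (R), also $\sigma_{4d+12}(\Xi)\ge1/B$.

By compactness, such a $B$ exists as soon as these matrices have rank at least $4d+12$. For example, Boyan's chain (Boyan, 1999) with at least $4d+15$ states qualifies in both models (Lemma 4). Assumption 1 is in force throughout.

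We enlarge $B$ so that it also bounds the dimensions and norms of $\phi$ and $\chi$, the mixing time, $1/(1-\gamma)$, the absolute values of the coordinates on the box, and the reciprocals of its side lengths. In particular $B\ge16$. **The letter $K$ denotes a quantity at most $B^c$ for a universal constant $c$**, and may change from line to line. It has no other dependence on $|\mathcal S|$, and it never depends on the Transformer.

## 3 Linear Transformers Cannot See Their Sampling Error

Let $G\doteq\frac1n\sum_{t<n}z_tz_t^\top$ be the Gram matrix of the context, and let $\bar G$ be the stationary mean of $z_tz_t^\top$ for the given task. Collect the blocks
$$
\mathsf m(G)\doteq\frac1n\sum_{t<n}\big(x_tx_t^\top,\ x_tx_{t+1}^\top,\ R_{t+1}x_t,\ R_{t+1}x_{t+1},\ R_{t+1}^2\big),
$$
viewed as a point of $\mathrm{Sym}_d\times\mathbb R^{d\times d}\times\mathbb R^d\times\mathbb R^d\times\mathbb R$. The remaining block of $G$ equals $\widehat C+(x_nx_n^\top-x_0x_0^\top)/n$. Hence $G$ is a function of
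$$
O\doteq(\mathsf m(G),x_0,x_n).
$$

**Lemma 1.** *The output of a linear Transformer is a function of $O$ and its random seed.*

Adjoining an independent seed to $O$ changes none of the conditional expectations below, so we suppress it. The sampling error $G-\bar G$ is typically of size $n^{-1/2}$. Our first theorem says that the part of it that can be predicted from $O$ is much smaller.

**Theorem 1.** *For all $n\ge1$,*
$$
\mathbb E\,\big\|\mathbb E[G-\bar G\mid O]\big\|\le K/n .
$$

Appendix B proves both statements. The idea is to fix the state path and move $\omega$ along a vector field that reproduces the effect of the sampling error on $O$. This changes the law of $\omega$ very little, so $O$ is almost independent of the fluctuation of the path.

Some condition on the dynamics is needed. If the chain is reversible, then $\mathbb E[xx'^\top]$ is symmetric for every task, and the antisymmetric part of its sampling error can be read directly from $G$. Assumption 1 excludes this case because $T-T^\top=0$.

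## 4 The Statistical Floor Is Exact and Only TD Attains It

The pretraining loss of a linear Transformer is
$$
\mathcal R(\widehat w)\doteq\mathbb E\|\widehat w-w_*\|_N^2,
$$
where the expectation is over the task and the context. We allow two choices of $N$.

- With $N=A^\top C^{-1}A$, this is the mean-squared projected Bellman error, the criterion of Xie et al. (2026a).
- With $N=C$ in model (R), it is the mean-squared value error. Up to an additive constant, this is the loss of Monte Carlo pretraining, which regresses on the return from an independent stationary query state.

Let $w^{\rm TD}$ be the iterate (1) with $\alpha=B^{-7}$ after $k=\lceil n^{2/3}\rceil$ CoT steps. Define
$$
\mathcal D(\widehat w)^2\doteq\mathbb E\|\widehat w-w^{\rm TD}\|_N^2,\qquad \mathfrak F\doteq\mathbb E\operatorname{tr}(NA^{-1}\Sigma A^{-\top}).
$$

**Theorem 2.** *Let $n\ge K$. Then $|\mathcal R(w^{\rm TD})-\mathfrak F/n|\le Kn^{-3/2}$. Moreover, every linear Transformer with finite loss satisfies*
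$$
\big|\mathcal R(\widehat w)-\mathcal R(w^{\rm TD})-\mathcal D(\widehat w)^2\big|\le Kn^{-2/3}\,\mathcal D(\widehat w).
$$

The proof is given in Appendix C. Since $a\mathcal D\le(\mathcal D^2+a^2)/2$, we obtain the following.

**Corollary 1.** *For $n\ge K$, every linear Transformer satisfies*
$$
\mathcal R(\widehat w)\ge\frac{\mathfrak F}{n}-Kn^{-4/3},\qquad
\mathcal D(\widehat w)^2\le2\big(\mathcal R(\widehat w)-\mathcal R(w^{\rm TD})\big)+Kn^{-4/3}.
$$

The first inequality says that no amount of depth, width or CoT lowers the leading term of the floor. The second says that a Transformer whose loss is within $o(1/n)$ of the optimum agrees with batch TD up to $o(n^{-1/2})$. It therefore reproduces the error that batch TD makes on each context, and not only its limit $w_*$.

In model (R) with $N=C$, the objective involves no bootstrapping, yet its minimizers are still TD. By Cauchy–Schwarz, both results extend to mixtures of families with a common $B$, so the dynamics may also be random.

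The floor is a property of the architecture. The context itself can contain far more information.

**Proposition 1.** *In a standard family, $\mathfrak F>0$. If the entries of $d_\pi$ are distinct, then some estimator based on the same context has loss $O(e^{-cn})$, where $c>0$ and the implied constant depend on the family.*

This is also proved in Appendix C.

## 5 Reinforcement Pretraining Selects TD

Reinforcement pretraining follows a semi-gradient, which need not be the gradient of any loss. Let $\widehat w_\theta$ be a family of linear Transformers that is differentiable in $\theta$. With an independent stationary query transition, the expected TD update of $\theta$ is
$$
U(\theta)\doteq\mathbb E\big[(R+\gamma x'^\top\widehat w_\theta-x^\top\widehat w_\theta)\nabla_\theta(x^\top\widehat w_\theta)\big]
=\mathbb E\big[(D_\theta\widehat w_\theta)^\top(b-A\widehat w_\theta)\big].
$$
We compare estimators through their value predictions, using $\|e\|_{\rm val}^2\doteq\mathbb E\|e\|_C^2$. We assume that $\widehat w_\theta$ and its partial derivatives have finite norm.

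**Theorem 3.** *Let $n\ge K$.*

1. *Every $\theta$ with $U(\theta)=0$ satisfies*
$$
\|\widehat w_\theta-w^{\rm TD}\|_{\rm val}\le4B\inf_\nu\|\widehat w_\theta+D_\theta\widehat w_\theta\,\nu-w^{\rm TD}\|_{\rm val}+Kn^{-2/3}.
$$
2. *Let $\widehat w_\theta=\sum_{i=1}^m\theta_if_i$, where $f_1,\dots,f_m$ are linear Transformers that are linearly independent in $\|\cdot\|_{\rm val}$ and whose span contains $w^{\rm TD}$. Then $\dot\theta=U(\theta)$ converges from every initialization, and its limit satisfies $\|\widehat w_\theta-w^{\rm TD}\|_{\rm val}\le Kn^{-2/3}$.*

See Appendix D for the proof. By part 1, an equilibrium can differ from TD only if the linearized network cannot represent TD. In part 2, TD competes with arbitrarily many other circuits, which may encode $P_\pi$. Training the readout returns TD to within $o(n^{-1/2})$, uniformly in the number and nature of the competitors.

## 6 One Pretraining Chain Suffices

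The *lazy cycle* on $m$ states starts uniformly on $\mathbb Z_m$. It moves from $s$ to $s+1$ with probability $1-1/m$ and otherwise stays put. We pretrain on this one chain and test on another, with the same $d$ and $\gamma$.

**Theorem 4.** *Fix $\eta>0$ and any test chain whose standard family satisfies Assumption 1. The following holds for all sufficiently large $m$. Let $(\widehat w_n)$ be linear Transformers with $n\mathcal R(\widehat w_n)\to\mathfrak F$ on the standard family of the lazy cycle on $m$ states. Then, on the standard family of the test chain, for every $s>0$,*
$$
\limsup_{n\to\infty}\Pr\Big(\widehat A\text{ is singular or }\sqrt n\,\|\widehat w_n-\widehat A^{-1}\widehat b\|>s\Big)\le\eta .
$$

Appendix E contains the proof. By Corollary 1, the hypothesis holds for every sequence that does at least as well as TD in pretraining. Diversity of dynamics is thus unnecessary for a general-purpose algorithm to emerge. Random features on one chain already produce the Gram matrices of other chains.

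## 7 Related Works

The closest works are Xie et al. (2026a) and Wang et al. (2025a,b). They construct TD parameters and show that these lie in an invariant set of pretraining or minimize a pretraining loss. Wang et al. (2025b) also treat a Monte Carlo objective, with tabular features and expected successor features in the prompt. Xie et al. (2026b) prove a global-minimizer result for softmax attention. Liang and Lai (2026), Mo et al. (2026) and Zhao et al. (2026) analyze gradient methods that recover in-context RL updates in specified architectures. Huang et al. (2025) and Takanami and Pehlevan (2026) study CoT for in-context regression.

Our work differs from these in that (i) we compare against all linear Transformers, (ii) we characterize all near-minimizers of a held-out loss, and (iii) we obtain a lower bound that matches the floor of TD with its constant.

Lower bounds for policy evaluation appear in Khamaru et al. (2021), Mou et al. (2021), Duan and Wainwright (2022) and Li et al. (2023). They apply to all estimators and rely on the data leaving the task uncertain. By Proposition 1, no bound of that kind can yield Theorem 2. Perdomo et al. (2022) characterize when estimators based on second moments can identify a value function off-policy. Their lower bound concerns population moments, whereas ours concerns sampling error in a setting where $w_*$ is identifiable.

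Raventós et al. (2023) observe that task diversity moves Transformers from specialized to general algorithms. Kirsch et al. (2022) induce such a transition with random projections of the inputs. Theorem 4 proves an effect of this kind for ICRL.

Our proofs borrow several known ideas. Inference from an insufficient summary statistic is studied by Clarke and Ghosh (1995) and Li and Fearnhead (2018). Controlling the total variation between image measures by integration by parts comes from Malliavin calculus (see Nourdin and Poly, 2013). We also use the standard net argument for smallest singular values (see Rudelson and Vershynin, 2009), the martingale decomposition used by Glynn and Ormoneit (2002), and the positivity of the TD matrix from Tsitsiklis and Van Roy (1997).

## 8 Conclusion

Under random features and rewards, batch TD is to leading order the unique optimal policy evaluation algorithm for a linear Transformer with CoT. This gives the exact statistical floor, a reason for pretraining to prefer TD, and a reason for the learned algorithm to transfer.

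The results have limits. They identify the function computed, not the parameters, and we prove convergence of training only for a linear readout. They do not cover positional encodings, biases, causal masks within the context, or nonlinear processing of context tokens. Theorem 4 is asymptotic. The rank $4d+12$ is not optimized, and it excludes the ten-state experiment of Xie et al. (2026a). A parameter count suggests a threshold near $3d/2$ for generic dynamics, which we have not proved.

## A Auxiliary Lemmas

Let $\psi_t\doteq(\phi(S_t),\phi(S_{t+1}),\chi(S_t,S_{t+1}))$, omitting $\chi$ in model (F). Then $z_t=L_\omega\psi_t$, where the entries of $L_\omega$ are polynomials of degree at most two in $\omega$. On the box, $L_\omega$ and its derivatives are bounded by $K$.

Let $\Gamma$ be the stationary mean of $\psi_t\psi_t^\top$, and set
$$
\Delta\doteq\frac1n\sum_{t<n}\psi_t\psi_t^\top-\Gamma,\qquad\varepsilon\doteq\|\Delta\|.
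$$
Thus $\bar G=L_\omega\Gamma L_\omega^\top$ and $G-\bar G=L_\omega\Delta L_\omega^\top$. The matrix $\Delta$ is independent of $\omega$.

**Lemma 2.** *Let $F(s,s')$ be vector valued, with $\|F\|\le K$ and stationary mean zero. Put*
$$F_n\doteq\frac1n\sum_{t<n}F(S_t,S_{t+1}),\qquad g(s)\doteq\sum_{t\ge0}\mathbb E[F(S_t,S_{t+1})\mid S_0=s].$$

1. *If $F$ is scalar, then $\Pr(|F_n|>s)\le Ke^{-ns^2/K}$. Consequently $\Pr(\varepsilon>s)\le Ke^{-ns^2/K}$.*
2. *If $|\kappa|\le1$, then $\|\mathbb E[\kappa(S_0,S_n)F_n]\|\le K/n$.*
3. *We have $|\mathbb E\|F_n\|^2-\varsigma^2/n|\le Kn^{-3/2}$, where $\varsigma^2\doteq\mathbb E\|F(S,S')+g(S')-g(S)\|^2$.*

*Proof.* Let $\beta(t)\doteq\max_s\|P_\pi^t(s,\cdot)-d_\pi\|_{\rm TV}\le2^{-\lfloor t/B\rfloor}$. Then $\sum_t\beta(t)\le K$ and $\|g\|\le K$. The terms $F(S_t,S_{t+1})+g(S_{t+1})-g(S_t)$ are martingale differences bounded by $K$, and their sum differs from $nF_n$ by at most $K$.

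Azuma's inequality and a union bound over the entries of $\Delta$ give part 1. The second moment of the martingale is $n\varsigma^2+O(K\sum_t\beta(t))$, which gives part 3.

For part 2, consider the $t$-th summand. Replacing $S_n$ by an independent draw from $d_\pi$ changes its expectation by at most $K\beta(n-t-1)$. What remains is at most $K\beta(t)$, by conditioning on $S_0$. Sum over $t$. ∎

Let $\Pi$ be any fixed orthogonal projection of $\mathbb R^p$ with corank at most two. Define
$$
M_1\doteq\Pi\,[W^\top,\ TW^\top,\ T^\top W^\top],\qquad
M_2\doteq\begin{cases}[W^\top,\ TW^\top,\ u]&\text{in (F)},\\ [\Xi^\top W^\top,\ u]&\text{in (R)}.\end{cases}
$$
Since $C=WW^\top$, we have $\lambda\doteq\lambda_{\min}(C)\ge\sigma_{\min}(M_1)^2$.

**Lemma 3.** *For $i=1,2$ we have $\mathbb E\,\sigma_{\min}(M_i)^{-8}\le K$. This remains true when one coordinate of $\omega$ is frozen at any point of its closed interval. In particular, $\mathbb E\lambda^{-4}\le K$. In model (F), with $Y\doteq[W^\top,u]$, the matrix $[Y,TY,T^\top Y]$ almost surely has full column rank.*

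*Proof.* Let $M$ be one of these three matrices, with $m$ columns, and fix a unit vector $\nu$. Write $M\nu=\sum_jE_j\omega_j$, where the independent vectors $\omega_j$ are the rows of $W$ and the vector $u$. Apart from the factor $\Pi$, each $E_j$ is a combination of $I,T,T^\top$ or a multiple of $\Xi^\top$, with coefficients taken from $\nu$. For some $j$ these coefficients have norm at least $(d+1)^{-1/2}$.

Delete from this $E_j$ the column of the frozen coordinate, if it has one. The projection and the deletion shift singular values by at most three places. By Assumption 1, the resulting matrix has $\sigma_\ell\ge1/K$ for $\ell\doteq4d+9$.

By Cauchy–Binet, its squared $\ell\times\ell$ minors sum to at least $K^{-2\ell}$. There are at most $B^{2\ell}$ of them, so one has absolute value at least $K^{-\ell}$. Condition on all coordinates of $\omega$ outside the columns of this minor. The corresponding $\ell$ entries of $M\nu$ then have density at most $K^\ell$. Hence $\Pr(\|M\nu\|\le2s)\le(Ks)^\ell$.

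As $\|M\|\le K$, a union bound over an $(s/K)$-net of the sphere gives, for $s\le1$,
$$
\Pr(\sigma_{\min}(M)\le s)\le(K/s)^m(Ks)^{4d+9}.
$$
For $M_1$ and $M_2$ we have $m\le3d$, so the right side is at most $(K^7s)^{d+9}$. The probability is therefore at most $(Ks)^{10}$, and integration gives the moment bound. For the third matrix, $m=3d+3<\ell$, and we let $s\to0$. ∎

**Lemma 4.** *Take $\phi(s)=e_s/\sqrt{d_\pi(s)}$ on $m$ states. Every nontrivial combination $a_0I+a_1T+a_2T^\top$ has rank at least $m-2$ for the lazy cycle, and at least $m-3$ for Boyan's chain. For Boyan's chain, $\operatorname{rank}\Xi=m-1$ when $\chi$ is an orthonormal basis of the functions with conditional mean zero.*

*Proof.* For the cycle, $T=P_\pi$. The combination is circulant, and its eigenvalues are the values of a nonzero expression $c_0+c_1\xi+c_2\xi^{-1}$ at the $m$-th roots of unity $\xi$. At most two of them vanish.

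In Boyan's chain, state $i\le m-2$ moves to $i+1$ or $i+2$, state $m-1$ moves to $m$, and state $m$ moves to every state. The matrix $T$ has the same zero pattern. If $a_1\ne0$, rows $1,\dots,m-3$ and columns $3,\dots,m-1$ form a triangular submatrix with nonzero diagonal. If $a_2\neq0$, transpose. Otherwise the matrix is $a_0I$.

Finally, $a^\top\Xi=0$ exactly when $a^\top\phi(S')$ is determined by $S$. The transitions from state $m$ force $a^\top\phi$ to be constant. ∎

## B Proofs in Section 3

### B.1 Proof of Lemma 1

A layer multiplies $Z$ on the left by $I+\frac1n\sum_iP_iZZ^\top Q_i$. Suppose the context columns are $\Lambda z_t$, where $\Lambda$ and all other columns are functions of $G$ and the seed. Then $ZZ^\top$ is $n\Lambda G\Lambda^\top$ plus the Gram matrix of the other columns, so it is also such a function. The property is therefore preserved by every layer and by every CoT step. It holds for the initial prompt. ∎

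### B.2 Moving the Task Instead of the Trajectory

In this subsection the state path is fixed, and $\mathbb E_\omega$ averages over the task. For $\tau\in[0,1]$, let
$$
O^\tau(\omega)\doteq\Big(\mathsf m\big(L_\omega(\Gamma+\tau\Delta)L_\omega^\top\big),\ W\phi(S_0),\ W\phi(S_n)\Big).
$$
Then $O^1=O$, while $O^0$ depends on the path only through $(S_0,S_n)$.

Let $\Pi$ project onto the orthogonal complement of $\phi(S_0)$ and $\phi(S_n)$. Let $\mathcal V$ be the space of directions in $\omega$ whose $W$-component $V$ satisfies $V=V\Pi$. These directions leave $x_0$ and $x_n$ unchanged. Let $J_\tau(\omega)$ be the derivative of the first component of $O^\tau$, composed with the orthogonal projection onto $\mathcal V$. Put $\sigma(\omega)\doteq\sigma_{\min}(J_0(\omega)^\top)$.

**Lemma 5.** *We have $\mathbb E_\omega\,\sigma^{-2}\le K$, also when one coordinate of $\omega$ is frozen.*

*Proof.* The two feature moments depend only on $W$, so $J_0$ is block triangular. Let $J_{\rm x}$ be the derivative of the feature moments in $W$. Let $J_{\rm r}$ be the derivative of the three reward moments in the other parameters. All blocks are bounded by $K$, so
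$$
\sigma\ge\sigma_{\min}(J_{\rm x}^\top)\,\sigma_{\min}(J_{\rm r}^\top)/K .
$$

For $V=V\Pi$ we have $J_{\rm x}V=(VW^\top+WV^\top,\ VTW^\top+WTV^\top)$. Given a symmetric $E_0$ and any $E_1$, take $V\doteq[E_0/2,\ E_1,\ 0]\,M_1^+$. If $M_1$ has full column rank, then $V=V\Pi$ and $J_{\rm x}V=(E_0,E_1)$. Hence $\sigma_{\min}(J_{\rm x}^\top)\ge\sigma_{\min}(M_1)/K$.

Next, $g\doteq J_{\rm r}^\top(a,a',c/2)$ is the gradient of $a^\top\mathbb E[Rx]+a'^\top\mathbb E[Rx']+\frac c2\mathbb E[R^2]$ in the reward parameters. In model (F),
$$
g=W^\top a+TW^\top a'+cu=M_2(a,a',c).
$$
In model (R), put $\tilde a\doteq a+cw_*$ and $\tilde a'\doteq a'-\gamma cw_*$. Then
$$
a^\top x+a'^\top x'+cR=\tilde a^\top x+\tilde a'^\top x'+cu^\top\chi .
$$
The $u$-component of $g$ is the mean of $\chi$ times this expression, which is $M_2(\tilde a',c)$. The $w_*$-component is the mean of $x-\gamma x'$ times this expression, which is $A^\top\tilde a$ plus a term of norm at most $K\|(\tilde a',c)\|$. Since $A=W(I-\gamma T)W^\top$ and $\|T\|\le1$, we have $\sigma_{\min}(A)\ge\lambda/B$.

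In both models it follows that $\sigma_{\min}(J_{\rm r}^\top)\ge\lambda\,\sigma_{\min}(M_2)/K$. Altogether,
$$
\sigma^{-2}\le K\sigma_{\min}(M_1)^{-6}\sigma_{\min}(M_2)^{-2}.
$$
Hölder's inequality and Lemma 3 finish the proof. ∎

**Lemma 6.** *Let $f$ be continuously differentiable with $|f|\le1$ and $\|\nabla f\|\le1$ on the box. Let $h$ be measurable with $|h|\le1$. Then*
$$
\big|\mathbb E_\omega\big[f\,(h(O^1)-h(O^0))\big]\big|\le K\varepsilon .
$$

*Proof.* The left side integrates $h$ against a finite signed measure, so it suffices to treat smooth $h$. Assume $\varepsilon>0$.

On the box, $J_\tau$ and its derivative are bounded by $K$, the function $\sigma$ is $K$-Lipschitz, and $\|J_\tau-J_0\|\le K_1\varepsilon$ for some $1\le K_1\le K$. Define the cutoff
$$
\kappa\doteq\min\Big\{1,\ \max\Big\{0,\ \frac{\sigma}{2K_1\varepsilon}-1\Big\}\Big\}.
$$
By Lemma 5, $\mathbb E_\omega(1-\kappa)\le\Pr(\sigma<4K_1\varepsilon)\le K\varepsilon$. We may therefore replace $f$ by $\kappa f$. Note that $\|\nabla\kappa\|\le K/\sigma$ almost everywhere, and that $\sigma_{\min}(J_\tau^\top)\ge\sigma/2$ wherever $\kappa>0$.

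Consider the Lipschitz vector field
$$
F\doteq\kappa f\,J_\tau^+\,\mathsf m(L_\omega\Delta L_\omega^\top).
$$
It takes values in $\mathcal V$, and $D_\omega O^\tau\,F=\kappa f\,\partial_\tau O^\tau$. The pseudoinverse has norm at most $2/\sigma$ and derivative at most $K/\sigma^2$ where $\kappa>0$. Hence
$$
\|F\|\le K\varepsilon/\sigma,\qquad|\operatorname{div}F|\le K\varepsilon/\sigma^2 .
$$
By the chain rule,
$$
\frac{d}{d\tau}\mathbb E_\omega[\kappa f\,h(O^\tau)]=\mathbb E_\omega\big[F\cdot\nabla_\omega(h\circ O^\tau)\big].
$$
By the divergence theorem on the box, the absolute value of this is at most
$$
\mathbb E_\omega|\operatorname{div}F|+B\sum_i\sum_{a}\mathbb E_\omega\big[|F_i|\ \big|\ \omega_i=a\big],
$$
where $a$ runs over the two endpoints of the $i$-th interval. Lemma 5 bounds this by $K\varepsilon$. Integrate over $\tau\in[0,1]$. ∎

### B.3 Proof of Theorem 1

Fix an entry $(i,j)$ and a measurable $h$ with $|h|\le1$. Given the path, $f\doteq(L_\omega\Delta L_\omega^\top)_{ij}$ and its gradient are bounded by $K\varepsilon$. Lemma 6 and Lemma 2(1) give
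$$
\big|\mathbb E[f\,h(O)]-\mathbb E[f\,h(O^0)]\big|\le K\,\mathbb E\varepsilon^2\le K/n .
$$
The quantity $\mathbb E_\omega[f\,h(O^0)]$ is linear in $\Delta$. Its coefficients are bounded by $K$ and depend only on $(S_0,S_n)$. By Lemma 2(2), its expectation is at most $K/n$ in absolute value.

Thus $|\mathbb E[(G-\bar G)_{ij}\,h(O)]|\le K/n$. Take $h$ to be the sign of $\mathbb E[(G-\bar G)_{ij}\mid O]$ and sum over the entries. ∎

## C Proofs in Section 4

Write $\|\cdot\|_*\doteq\|\cdot\|_{C^{-1}}$, $\zeta\doteq\widehat b-\widehat Aw_*$ and $\rho^{\rm TD}\doteq b-Aw^{\rm TD}$.

### C.1 The Residual of TD Is Nearly Orthogonal to Every Linear Transformer

**Lemma 7.** *Let $n\ge K$. Then $\mathbb E\|\rho^{\rm TD}+\zeta\|_*^2\le Kn^{-2}$. Moreover, for every function $e$ of $O$ with $\|e\|_{\rm val}<\infty$, and every $\Psi\in\{I,\ A^\top C^{-1},\ CA^{-1}\}$,*
$$
\big|\mathbb E[e^\top\Psi\rho^{\rm TD}]\big|\le Kn^{-2/3}\|e\|_{\rm val}.
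$$

*Proof.* For a matrix $M$, write $M^\sharp\doteq C^{-1/2}MC^{-1/2}$. The rows of $C^{-1/2}W$ are orthonormal. Hence the symmetric part of $A^\sharp$ is at least $I/B$, and
$$
\|A^\sharp\|\le2,\quad\|(\widehat A-A)^\sharp\|\le2\varepsilon,\quad\|(\widehat C-C)^\sharp\|\le\varepsilon,\quad\|\widehat b-b\|_*\le K\varepsilon,\quad\widehat C\preceq B^2C .
$$
Also $\|b\|_*\le K$, so $\|w_*\|_C\le K$ and $\|\zeta\|_*\le K\varepsilon$.

**Step 1: a bounded version of the empirical fixed point.** Let $\mathcal G\doteq\{\varepsilon\le1/(4B)\}$, so that $\Pr(\mathcal G^c)\le Ke^{-n/K}$. On $\mathcal G$, the matrix $\widehat A^\sharp$ has norm at most $3$ and symmetric part at least $I/(2B)$.

Let $\widehat\lambda\doteq\lambda_{\min}(\widehat C)$. Let $\Omega$ be the event that $\widehat\lambda\ge1/n$ and that $\widehat C^{-1/2}\widehat A\widehat C^{-1/2}$ has norm at most $4$ and symmetric part at least $I/(3B)$. This event is determined by $O$. It contains $\mathcal G\cap\{\lambda\ge2/n\}$, so Lemma 3 gives
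$$
\Pr\big((\mathcal G\cap\Omega)^c\big)\le Kn^{-4}.
$$

Put $w^\circ\doteq\mathbf 1_\Omega\widehat A^{-1}\widehat b$ and $\rho\doteq b-Aw^\circ$. On $\Omega$ we have $\|\widehat b\|_{\widehat C^{-1}}\le\max_t|R_{t+1}|\le K$, so $\|w^\circ\|\le K\widehat\lambda^{-1/2}$. Hence $\|w^\circ\|$ and $\|\rho\|_*$ are always at most $K\sqrt n$.

On $\mathcal G\cap\Omega$ we have $\rho=-A\widehat A^{-1}\zeta$, so $\|\rho\|_*\le K\varepsilon$ and $\|\rho+\zeta\|_*\le K\varepsilon^2$. Therefore $\mathbb E\|\rho+\zeta\|_*^2\le Kn^{-2}$.

**Step 2: the CoT reaches $w^\circ$.** We have $\|C\|\le B^4$ and $\alpha=B^{-7}$. On $\mathcal G$, every vector $v$ satisfies
$$
\|(I-\alpha\widehat A)v\|^2\le\|v\|^2-\frac\alpha B\|v\|_C^2+9\alpha^2\|C\|\,\|v\|_C^2\le\Big(1-\frac{\alpha\lambda}{2B}\Big)\|v\|^2 .
$$
On $\mathcal G$ we also have $\|\widehat A^{-1}\widehat b\|_C\le K$, so
$$
\|w^{\rm TD}-\widehat A^{-1}\widehat b\|^2\le K\lambda^{-1}e^{-k\lambda/K}\le Kk^{-3}\lambda^{-4}.
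$$
Off $\mathcal G$ we still have $\alpha\|\widehat A\|\le1$, so $\|w^{\rm TD}\|\le K2^k$. Since $k=\lceil n^{2/3}\rceil$, we have $4^ke^{-n/K}\le n^{-2}$ once $n$ exceeds a fixed power of $B$. With Step 1 and Lemma 3, this gives
$$
\|w^{\rm TD}-w^\circ\|_{\rm val}\le K/n. \tag{2}
$$
The first claim follows. It also suffices to prove the second claim with $\rho$ in place of $\rho^{\rm TD}$.

**Step 3: conditioning on $O$.** On $\Omega$, let $\widehat\Psi$ be $\Psi$ with $A,C$ replaced by $\widehat A,\widehat C$. We have $\|C^{-1/2}\Psi C^{1/2}\|\le K$ always, and $\|\widehat C^{-1/2}\widehat\Psi\widehat C^{1/2}\|\le K$ on $\Omega$. On $\mathcal G\cap\Omega$ we have $\|C^{-1/2}(\widehat\Psi-\Psi)C^{1/2}\|\le K\varepsilon$. Step 1 and Cauchy–Schwarz give
$$
\big|\mathbb E[e^\top\Psi\rho]-\mathbb E[\mathbf 1_{\mathcal G\cap\Omega}\,e^\top\widehat\Psi\rho]\big|\le K\|e\|_{\rm val}/n .
$$
Let $y\doteq\mathbb E[\mathbf 1_{\mathcal G\cap\Omega}\,\widehat C^{-1/2}\rho\mid O]$, which vanishes off $\Omega$. The quantities $e,\widehat\Psi,\widehat C$ are functions of $O$, and $\widehat C\preceq B^2C$. Hence
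$$
\big|\mathbb E[\mathbf 1_{\mathcal G\cap\Omega}\,e^\top\widehat\Psi\rho]\big|\le K\|e\|_{\rm val}\,(\mathbb E\|y\|^2)^{1/2}.
$$

**Step 4: bounding $y$.** On $\Omega$ we have $\rho=(b-\widehat b)-(A-\widehat A)w^\circ$. This is linear in $G-\bar G$, with coefficients that are functions of $O$ of size at most $K\widehat\lambda^{-1/2}$. Theorem 1 therefore gives
$$
\mathbb E\big[\widehat\lambda\|y\|\big]\le K\,\mathbb E\big\|\mathbb E[G-\bar G\mid O]\big\|+K\sqrt n\Pr(\mathcal G^c)\le K/n .
$$
Jensen's inequality gives $\mathbb E\|y\|^8\le K\mathbb E\varepsilon^8\le Kn^{-4}$. Also $\mathbb E[\mathbf 1_\Omega\widehat\lambda^{-4}]\le K\mathbb E\lambda^{-4}+n^4\Pr(\mathcal G^c)\le K$. By Hölder's inequality,
$$
\mathbb E\|y\|^2\le\big(\mathbb E[\widehat\lambda\|y\|]\big)^{2/3}\big(\mathbb E[\mathbf 1_\Omega\widehat\lambda^{-4}]\big)^{1/6}\big(\mathbb E\|y\|^8\big)^{1/6}\le Kn^{-4/3}.
$$
Combined with Step 3, this proves the second claim. ∎

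### C.2 Proof of Theorem 2

Both choices of $N$ satisfy $B^{-2}C\preceq N\preceq4C$ and $\|A^{-1}v\|_N\le B\|v\|_*$. We have $w^{\rm TD}-w_*=-A^{-1}\rho^{\rm TD}$ and $\mathbb E\|\zeta\|_*^2\le K/n$. The first part of Lemma 7 therefore gives
$$
\big|\mathcal R(w^{\rm TD})-\mathbb E\|A^{-1}\zeta\|_N^2\big|\le Kn^{-3/2}.
$$
Given $\omega$, the vector $N^{1/2}A^{-1}\zeta$ is the trajectory average of
$$
F\doteq N^{1/2}A^{-1}x\,(R+\gamma x'^\top w_*-x^\top w_*).
$$
This function has stationary mean zero. It is bounded by $K$ uniformly in $\omega$, because $\|x\|_*\le B$ and $\|w_*\|_C\le K$. Lemma 2(3) gives the first claim.

For the second claim, $e\doteq\widehat w-w^{\rm TD}$ is a function of $O$ by Lemma 1. Expanding the square,
$$
\mathcal R(\widehat w)=\mathcal R(w^{\rm TD})+\mathcal D(\widehat w)^2-2\,\mathbb E[e^\top NA^{-1}\rho^{\rm TD}].
$$
The matrix $NA^{-1}$ is $A^\top C^{-1}$ or $CA^{-1}$, and $\|e\|_{\rm val}\le B\,\mathcal D(\widehat w)$. Apply Lemma 7. ∎

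### C.3 Proof of Proposition 1

Let $X$ be the feature matrix, $r$ the reward vector and $D_\pi\doteq\operatorname{diag}(d_\pi)$. Suppose $\mathfrak F=0$. By the formula for $\varsigma^2$ in Lemma 2, for almost every task the function $x(R+\gamma x'^\top w_*-x^\top w_*)$ sums to zero around every cycle of the transition graph. For fixed $X$ this sum is linear in $r$, so it vanishes for all $r$.

Fix a simple cycle, and let $E$ be the diagonal indicator matrix of its states. If $X^\top D_\pi r=0$, then $w_*=0$, and so $X^\top Er=0$. Thus $D_\pi^{-1}E$ preserves the column space of $X$ for almost every $X$ in an open set. This is a polynomial condition on $X$, so $D_\pi^{-1}E$ preserves every $d$-dimensional subspace.

As $1\le d<|\mathcal S|$, the matrix $D_\pi^{-1}E$ is scalar. Hence every simple cycle visits all states, which contradicts aperiodicity. So $\mathfrak F>0$.

For the second claim, distinct states almost surely have distinct features. Rank the observed feature vectors by their visit counts, and match them to the states ranked by $d_\pi$. Output the TD fixed point of the resulting task under the known $P_\pi$. Output $0$ if some state is unvisited.

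By Lemma 2(1), this recovers $w_*$ exactly outside an event of probability $O(e^{-cn})$ that depends only on the path. Under any matching the loss is $O(1+1/\lambda)$, which is integrable by Lemma 3. ∎

## D Proof in Section 5

**Part 1.** Fix $\nu$, and write $e\doteq w^{\rm TD}-\widehat w_\theta$ and $D_\theta\widehat w_\theta\,\nu=e+\vartheta$. Both $e$ and $\vartheta$ are functions of $O$, and $b-A\widehat w_\theta=\rho^{\rm TD}+Ae$. The bounds on $A^\sharp$, and Lemma 7 with $\Psi=I$, give
$$
0=\nu^\top U(\theta)\ge\frac1B\|e\|_{\rm val}^2-2\|\vartheta\|_{\rm val}\|e\|_{\rm val}-Kn^{-2/3}\big(\|e\|_{\rm val}+\|\vartheta\|_{\rm val}\big).
$$
If $\|e\|_{\rm val}>4B\|\vartheta\|_{\rm val}$, this forces $\|e\|_{\rm val}\le Kn^{-2/3}$. In either case $\|e\|_{\rm val}\le4B\|\vartheta\|_{\rm val}+Kn^{-2/3}$. Take the infimum over $\nu$.

**Part 2.** The dynamics are $\dot\theta=\mathbf b-\mathbf A\theta$, where $\mathbf A_{ij}\doteq\mathbb E[f_i^\top Af_j]$ and $\mathbf b_i\doteq\mathbb E[f_i^\top b]$. For $\theta\ne0$,
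$$\theta^\top\mathbf A\theta\ge\|\widehat w_\theta\|_{\rm val}^2/B>0.$$
So every trajectory converges to the unique equilibrium. The infimum in part 1 is zero there, because the span contains $w^{\rm TD}$. ∎

## E Proof in Section 6

By Lemma 4, the lazy cycle satisfies Assumption 1 for $m\ge4d+14$. Let $E_n$ be the set of values of $O$ on which the event in Theorem 4 occurs. If the Transformer uses a seed, take the product of each measure below with the law of the seed.

**Step 1: limiting laws.** For any standard family, Lemma 6 with $f=1$ shows that the laws of $O$ and $O^0$ are within $K\mathbb E\varepsilon\to0$ in total variation. The pair $(S_0,S_n)$ converges in total variation to $p_0\otimes d_\pi$. Hence the law of $O$ converges in total variation to that of
$$(\mathsf m(\bar G),x(s),x(s')),\qquad(s,s')\sim p_0\otimes d_\pi.$$
Call this limit $\mu_m$ for the cycle and $\mu'$ for the test chain.

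On the cycle, Theorem 2 and Corollary 1 give $n\mathcal D(\widehat w_n)^2\to0$. Together with (2), $\Pr(\Omega)\to1$ and $\lambda>0$ almost surely, this gives $\Pr(O\in E_n)\to0$. Therefore $\mu_m(E_n)\to0$.

**Step 2: absolute continuity.** Regard the range of $O$ as the disjoint union of two Euclidean pieces, according to whether the two endpoint features are equal. Let $\mathrm{Leb}$ be Lebesgue measure on each piece. For fixed $(s,s')$, call a task *regular* if the map $\omega\mapsto(\mathsf m(\bar G),x(s),x(s'))$ is a submersion into the relevant piece at that task.

By Lemma 5, at almost every task the moments can be moved in any direction while the endpoint features stay fixed. The endpoint features are themselves rescaled coordinates of $\omega$. So almost every task is regular, and $\mu'\ll\mathrm{Leb}$.

Let $\mathcal O_m$ be the open set of images of regular tasks of the cycle in the interior of the box. A submersion is locally a coordinate projection, so $\mathrm{Leb}|_{\mathcal O_m}\ll\mu_m$. Hence $\mu'|_{\mathcal O_m}\ll\mu_m$, and $\mu'(E_n\cap\mathcal O_m)\to0$.

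It remains to show that $\mu'(\mathcal O_m)\to1$. By Fatou's lemma, it suffices to show that $\mu'$-almost every point lies in $\mathcal O_m$ for all large $m$.

**Step 3: writing a test task onto the cycle.** Fix a test task in the interior of the box for which $[Y,TY,T^\top Y]$ has full column rank. By Lemma 3, almost every task qualifies. Fix also the endpoint states $s,s'$.

Along a stationary test trajectory, let $y_t\doteq(x_t,R_{t+1})=Y^\top\phi(S_t)$ and $\xi_t\doteq(y_{t-1},y_t,y_{t+1})$. The matrix $\mathbb E[\xi_t\xi_t^\top]$ is positive definite. Indeed, suppose $a_-^\top y_{t-1}+a_0^\top y_t+a_+^\top y_{t+1}=0$ almost surely. Multiplying by $\phi(S_t)$ and averaging gives $T^\top Ya_-+Ya_0+TYa_+=0$, so all three vectors vanish.

The moments $\mathsf m(\bar G)$ are coordinates of the pair
$$\Phi_0\doteq(\mathbb E[y_ty_t^\top],\ \mathbb E[y_ty_{t+1}^\top]).$$
Fix one trajectory whose frequencies of state triples converge to their stationary values. For $\Theta\in\mathbb R^{(d+1)\times3(d+1)}$, define a task on the cycle as follows. States $0$ and $1$ receive the features and rewards of $s$ and $s'$. Each state $t\in\{2,\dots,m-1\}$ receives $y_t+\Theta\xi_t$.

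Let $\Phi_m(\Theta)$ be the corresponding pair of stationary moments on the cycle. It is a quadratic polynomial in $\Theta$. As $m\to\infty$, its coefficients converge to those of a polynomial $\Phi$ with $\Phi(0)=\Phi_0$. Writing $\Theta\,\mathbb E[\xi_t\xi_t^\top]=[V_-,V_0,V_+]$, we have
$$
D\Phi(0)\,\Theta=(V_0+V_0^\top,\ V_++V_-^\top).
$$
This map is onto, since $\mathbb E[\xi_t\xi_t^\top]$ is invertible. Apply the implicit function theorem with the coefficients of the polynomial as parameters. For large $m$ it gives $\Theta_m\to0$ such that $\Phi_m(\Theta_m)=\Phi_0$ and $D\Phi_m(\Theta_m)$ is onto.

The $y_t$ take finitely many values in the open cube, so for large $m$ the resulting task lies in the interior of the box. Use the endpoint states $(0,1)$ if $s\ne s'$, and $(0,0)$ otherwise. The task is regular, because $\Theta$ moves the moments in every direction without changing the endpoint features. Its image is the given test point, which therefore lies in $\mathcal O_m$ for all large $m$.

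For every $m$ with $\mu'(\mathcal O_m)\ge1-\eta$, Steps 1 and 2 now give $\limsup_n\Pr(O\in E_n)\le\eta$ on the test family. ∎
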